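# Smooth Mean Field Control Problems with Common Noise Can Have No Strong Optimal Control from Any Initial Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct two mean field control problems with common noise, quadratic control cost and smooth mean field costs that have no optimal control in the strong formulation, whatever the initial law in $\mathcal P_2$. The first is posed in any dimension. Its drift is fully controlled, its volatilities are constant, its idiosyncratic noise is nondegenerate, and its mean field costs are bounded and depend measurably on the common noise. The second has deterministic smooth coefficients. It is posed in dimension four, with degenerate noise, two controlled coordinates and a terminal cost of linear growth. In both problems, the terminal conditional laws fail to converge in probability along every minimizing sequence. The constructions encode Tsirelson's equation in high Fourier modes, where idiosyncratic noise has almost erased the initial law.

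## 1 Introduction

Mean field type control describes a planner who steers a large population of interacting agents. The subject developed alongside the mean field games of Huang, Malhamé and Caines [10] and Lasry and Lions [12]; see Carmona and Delarue [5] for a general account. When the agents share a common noise $W^0$, the planner's state is the conditional law $\rho_t$ of a representative agent given that noise. In the *strong formulation*, one minimizes

$$
J(\alpha)=\mathbb E\Big[\int_0^T f_t(X_t,\rho_t,\alpha_t)\,dt+g(X_T,\rho_T)\Big]\tag{1}
$$

over controls adapted to the given noises, subject to

$$
dX_t=b_t(X_t,\rho_t,\alpha_t)\,dt+\sigma_t(X_t,\rho_t,\alpha_t)\,dW_t+\sigma^0_t(X_t,\rho_t,\alpha_t)\,dW^0_t .\tag{2}
$$

Cheung, Qiu and Badescu [7] study this problem with coefficients that are only measurable in the common noise. They associate to it a stochastic Hamilton–Jacobi–Bellman equation on the Wasserstein space. Their analysis rests on a set of conditional laws that is asserted to be compact for convergence in probability. Other viscosity theories for the value function are given in [1, 18] and, for finite dimensional states with random coefficients, in [15].

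We ask whether nearly optimal conditional laws are compact in this sense, and whether the infimum in (1) is attained, for at least *some* initial laws.

Earlier work suggests that they should be, for most initial laws, when the data are smooth and the cost is uniformly convex in the control. Without common noise, minimizers exist. Cardaliaguet and Souganidis [4], building on Briani and Cardaliaguet [2], prove that they are unique and stable on an open dense set of initial conditions. They leave the case of common noise open. For finite dimensional states, random coefficients and a Hamiltonian quadratic in the gradient, the same authors obtain optimal trajectories from almost every initial point [3].

For mean field control with common noise, the general existence theory uses weak or relaxed controls, whose conditional laws need not be adapted to $W^0$; see Djete, Possamaï and Tan [9] and Lacker, Shkolnikov and Zhang [11]. Equations without strong solutions enter a mean field game example of Carmona, Delarue and Lacker [6] and a martingale control problem of Cox and Robinson [8]. We know of no earlier smooth problem with quadratic control cost in which attainment fails for every initial law.

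We give two such problems.

* **Random costs (Theorem 2.2).** In every dimension, take $dX=\alpha\,dt+\sqrt2\,dW+\sigma^0dW^0$ and control cost $\frac12|\alpha|^2$. There are bounded random mean field costs, smooth in the measure, for which the infimum is zero from every initial law in $\mathcal P_2$ and is never attained. With a compact control set, the example satisfies the assumptions of [7].
* **Deterministic coefficients (Theorem 2.4).** Non-attainment from every initial law in $\mathcal P_2(\mathbb R^4)$ also occurs in a Markovian problem with smooth deterministic coefficients. Here the noise is degenerate, two coordinates are controlled, and the terminal cost has linear growth.

The failure therefore cannot be removed by perturbing the initial law. Additional common Brownian motions or a public randomization at time zero do not remove it either. We do not obtain an example that has deterministic costs, full control and uniformly nondegenerate noise at once, so the exact setting of the question in [4] is not covered.

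The first difficulty is to make the example insensitive to the initial law. We let the planner be rewarded for driving a sequence of Fourier modes, during stages that accumulate backwards at a time $t_*>0$. Earlier stages use higher frequencies and smaller amplitudes, as in counterexamples to unique continuation such as Miller's [14]. Idiosyncratic noise damps the contribution of the initial law much faster than these amplitudes decay. The direction used at each stage is drawn from many possibilities at the last moment, so preparing for it in advance does not pay.

The second difficulty is to prove that an optimal control must carry a sign, or a phase, through all the stages. At each stage the common noise multiplies this quantity by an independent factor. The result is Tsirelson's equation in discrete time [16, 17], which has no adapted solution. For random costs we use a completion of squares. For deterministic coefficients we use duality and the reflection coupling [13].

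Section 2 gives the setting and the main results. Sections 3 and 4 treat the two examples and can be read independently. The Appendix contains an estimate for conditional laws and discusses the compactness assertion of [7].

## 2 The Control Problem and the Main Results

### 2.1 Setup of the Probability Space

We work on a product $\Omega^0\times\Omega^1$. The first factor is $[0,1]\times C([0,T];\mathbb R^{d_0})$, with $d_0\ge1$ arbitrary. Its coordinates are a uniform variable $U$ and an independent Brownian motion $W^0$. Let $\mathcal F^0_t$ be the completion of $\sigma(U,W^0_s:s\le t)$. The variable $U$ is a public randomization, and everything below also holds without it.

The second factor carries a Brownian motion $W$ and an independent $\sigma$-algebra $\mathcal G$ supporting every initial law. Let $\mathcal F_t$ be the completion of $\mathcal F^0_t\vee\mathcal G\vee\sigma(W_s:s\le t)$.

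We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F^0_t]$, and $\mathbb E^1$ for integration over $\Omega^1$. The conditional law $\rho_t$ is the law of $X_t(\omega^0,\cdot)$.

**Lemma 2.1.** *Let $t_j\downarrow t_*$ and $\mathcal H_j=\mathcal F^0_{t_*}\vee\sigma(W^0_t-W^0_{t_j}:t\ge t_j)$. Then $\mathbb E[s|\mathcal H_j]\to s$ in $L^2$ for every $s\in L^2(\mathcal F^0_T)$.*

*Proof.* The $\mathcal H_j$ increase. They generate $\mathcal F^0_T$ because $W^0$ is continuous at $t_*$. Apply martingale convergence. ∎

### 2.2 Function Spaces and Notations

We write $\langle\phi,\mu\rangle=\int\phi\,d\mu$, and $\mathcal W_p$ for the Wasserstein distances. We set $\operatorname{sgn}0=1$ and denote the imaginary unit by $\mathrm i$.

A function on $\mathcal P_2(\mathbb R^d)$ is *smooth* if it has continuous linear functional derivatives of every order, each of class $C^\infty$ in its space variables $x_1,\dots,x_n$. We use two classes of smooth functions.

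* It is *bounded smooth* if the function and all these derivatives are bounded. For functions that also depend on $(t,\omega^0)$, the bounds must be uniform.
* It has *polynomial growth* if the function and each derivative are bounded by a polynomial in $\int|x|\,d\mu$ and $|x_1|,\dots,|x_n|$.

### 2.3 The Set of Admissible Controls

The control set $A$ is any closed set containing the closed unit ball. It may be compact or the whole space. A control is admissible if it is $A$-valued, $(\mathcal F_t)$-progressive and square integrable.

We shall prove the following property.

> **(N)** There is no minimizing sequence $(\alpha^n)$ whose terminal conditional laws $\rho^n_T$ converge in probability in $(\mathcal P_2,\mathcal W_2)$.

Property (N) also excludes convergent subsequences. Applied to a constant sequence, it shows that no optimal control exists.

### 2.4 Main Results

**Theorem 2.2.** *Let $d\ge1$, $0<\varepsilon<T$ and $\sigma^0\in\mathbb R^{d\times d_0}$. There are bounded smooth random functions $F_t$ and $G$ on $\mathcal P_2(\mathbb R^d)$ with the following properties.*

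1. *$F$ is $(\mathcal F^0_t)$-adapted, continuous in $t$ and zero on $[0,T-\varepsilon]$. The function $G$ is $\mathcal F^0_T$-measurable.*
2. *For every $t_\circ\in[0,T-\varepsilon]$ and $\xi\in L^2(\mathcal F_{t_\circ};\mathbb R^d)$, the problem*

$$
\begin{aligned}
&dX_t=\alpha_t\,dt+\sqrt2\,dW_t+\sigma^0dW^0_t,\qquad X_{t_\circ}=\xi,\\
&J(\alpha)=\mathbb E\Big[\int_{t_\circ}^T\Big(\tfrac12|\alpha_t|^2+F_t(\rho_t)\Big)dt+G(\rho_T)\Big]
\end{aligned}\tag{3}
$$

*has infimum $0$ and property (N).*

**Corollary 2.3.** *Take $t_\circ=0$ and add to (3) any bounded progressive running cost $f_t(X_t,\rho_t,\alpha_t)$ that vanishes after $T-\varepsilon$. The resulting problem has no optimal control from any initial law in $\mathcal P_2(\mathbb R^d)$.*

*Proof.* Given a control, apply Theorem 2.2 from $(T-\varepsilon,X_{T-\varepsilon})$. The remaining cost is strictly positive, and it can be lowered without changing the control before $T-\varepsilon$. ∎

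For the second result, write points of $\mathbb R^4$ as $(l,z,y)\in\mathbb R\times\mathbb R\times\mathbb C$, and let $A\subset\mathbb C$. Only the first components of $W$ and $W^0$ enter the dynamics, and we denote them by the same letters.

**Theorem 2.4.** *Let $T>0$. There are deterministic functions $\chi_1,\chi_2\in C^\infty([0,T])$ and $\varsigma\in C^\infty_b([0,T]\times\mathbb R)$, and a deterministic smooth function $G$ on $\mathcal P_2(\mathbb R^4)$, with the following properties.*

1. *$G$ has polynomial growth, and $|G(\mu)|\le C(1+\int|x|\,d\mu)$.*
2. *For every initial state $(L_0,Z_0,Y_0)\in L^2(\mathcal G;\mathbb R^4)$, the problem*

$$
\begin{aligned}
&dL_t=\chi_1(t)\sqrt{1+|Y_t|^2}\,dW_t,\qquad dZ_t=\varsigma(t,L_t)\,dW^0_t,\qquad dY_t=\chi_2(t)\alpha_t\,dt,\\
&J(\alpha)=\mathbb E\Big[\int_0^T\tfrac12|\alpha_t|^2dt+G(\rho_T)\Big]
\end{aligned}\tag{4}
$$

*has a finite infimum and property (N).*

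## 3 Non-attainment with Random Costs

In this section $j_0$ is a large integer. Constants $C$ and $C_n$ may depend on $T$, $\varepsilon$ and the cutoff functions fixed below. They do not depend on $j_0$, $j$, $t_\circ$, $\xi$ or the control.

### 3.1 Construction of the Costs

Let $x_t$ be the first coordinate of $X_t-\sigma^0W^0_t$, so that $dx_t=\alpha^1_t\,dt+\sqrt2\,dW^1_t$. Let $m_t$ be its conditional law modulo $2\pi$. This is the image of $\rho_t$ under a translation and a projection, so it suffices to define the costs as functions of $m_t$.

For $j\ge j_0$, set

$$
t_j=T-\sum_{j_0\le i<j}i^{-12},\qquad r_j=t_j-j^{-14},\qquad I_j=[t_{j+1},t_j],\qquad \gamma_j=4^{-j}j^{-2}.
$$

Then $t_j$ decreases to a limit $t_*$, and $t_j-t_*\le j^{-11}$. We take $j_0$ so large that $t_*\ge T-\varepsilon/4$. We call $I_j$ *stage $j$*. Stages with larger index come earlier.

Define the frequency sets

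$$
\Lambda_j=\{j^5+nj:1\le n\le j^3\}\subset(j^5,2j^5].
$$

They are disjoint, and distinct elements of $\bigcup_{i\ge j}\Lambda_i$ differ by at least $j$. Let $(\eta_j,k_j)$ be a Borel function of $W^0_{t_j}-W^0_{r_j}$ that is uniformly distributed on $\{\pm1\}\times\Lambda_j$. For $k\in\Lambda_j$, put

$$
\pi^k_t=\mathbb E_t[\eta_j1_{\{k_j=k\}}].
$$

These continuous martingales vanish up to time $r_j$, and $\sum_{k\in\Lambda_j}|\pi^k_t|\le1$.

Fix a smooth function $\psi$ with $\psi(s)=e^s$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. Let $\phi^k_t(x)=\psi(k^2(t-t_*))\cos kx$. For $t\in I_j$, define

$$
u^j_t=\sum_{i>j}2^{-i}\,\eta_{j+1}\cdots\eta_{i-1}\,\phi^{k_i}_t+2^{-j}\sum_{k\in\Lambda_j}\pi^k_t\,\phi^k_t,\tag{5}
$$

where an empty product equals one. Only finitely many terms are nonzero on $I_j$. Let $f^j_t$ be the same expression with each $\phi^k$ replaced by $(\partial_t+\partial_x^2)\phi^k$. Both fields are adapted, and for $j>j_0$,

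$$
u^{j-1}_{t_j}=\eta_ju^j_{t_j},\qquad f^{j-1}_{t_j}=\eta_jf^j_{t_j}.\tag{6}
$$

The function $(\partial_t+\partial_x^2)\phi^k_t$ vanishes unless $k^2(t-t_*)\ge1$. For $t\in I_j$ and $k\in\Lambda_i$, this condition forces $i\ge j^{11/10}/2$. Hence

$$
\|u^j_t\|_{C^n}\le C_n2^{-j}j^{5n},\qquad \|f^j_t\|_{C^n}\le C_n2^{-j^{11/10}/3}.\tag{7}
$$

In particular, $f^j$ decays faster than every power of $\gamma_j$.

Fix a smooth odd function $\Theta:\mathbb R\to[-1,1]$ equal to $1$ on $[1,\infty)$. Let $\delta(t)$ be affine on each $I_j$, with $\delta(t_j)=\gamma_j/1000$. Put $\Gamma(y)=y\,\Theta(y/\delta(T))$. We set $F_t=0$ for $t\le t_*$, and

$$
\begin{aligned}
F_t(m)&=\tfrac12\langle|\partial_xu^j_t|^2,m\rangle+\Theta\Big(\frac{\langle u^j_t,m\rangle}{\delta(t)}\Big)\langle f^j_t,m\rangle,\qquad t\in I_j,\\
G(m)&=-\Gamma\big(\langle u^{j_0}_T,m\rangle\big).
\end{aligned}\tag{8}
$$

By (6), the two definitions of $F_{t_j}$ agree. By (7), $F_t$ and each of its functional and space derivatives tend to zero uniformly as $t\downarrow t_*$. So $F$ and $G$ are bounded smooth and satisfy part 1 of Theorem 2.2.

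Since $|\Gamma'|\le C$, the $\mathcal W_1$-Lipschitz constants satisfy $T\operatorname{Lip}F+\operatorname{Lip}G\le\frac12$ for large $j_0$. Let $\hat\alpha$ be the projection of a control $\alpha$ onto the unit ball. From $\frac12|\alpha|^2-\frac12|\hat\alpha|^2\ge|\alpha-\hat\alpha|$ we obtain

$$
J(\alpha)\ge J(\hat\alpha)+\tfrac12\,\mathbb E\int_{t_\circ}^T|\alpha_t-\hat\alpha_t|\,dt.\tag{9}
$$

Thus projection preserves the infimum. It also maps a minimizing sequence to a minimizing sequence, and changes its terminal laws by a $\mathcal W_1$-distance that tends to zero in probability. We therefore assume $|\alpha|\le1$ from now on, and exclude convergence in $\mathcal W_1$.

Put $\bar t=T-\varepsilon/2$. By Lemma A.1, almost surely and for all $t\ge\bar t$, the law $m_t$ has a density and

$$
\|m_t\|_\infty\le C,\qquad |\langle e^{\mathrm il\cdot},m_t\rangle|\le C/|l|\quad(l\in\mathbb Z\setminus\{0\}).\tag{10}
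$$

### 3.2 A Two-sided Estimate of the Cost

Fix a control. For $t\in I_j$, define

$$
Y^j_t=\langle u^j_t,m_t\rangle,\qquad s^j_t=\operatorname{sgn}Y^j_{t\wedge r_j},\qquad \beta_t=\alpha_t-s^j_t\,\partial_xu^j_t(x_t)\,e_1,
$$

where $e_1$ is the first basis vector. Set $\beta_t=\alpha_t$ for $t\le t_*$, and

$$
B_j=\int_{I_j}\mathbb E^1|\beta_t|^2dt,\qquad B=\int_{t_\circ}^T\mathbb E^1|\beta_t|^2dt.
$$

By Itô's formula on $\Omega^1$,

$$
\frac d{dt}\langle\phi^k_t,m_t\rangle=\langle(\partial_t+\partial_x^2)\phi^k_t,m_t\rangle+\mathbb E^1[\partial_x\phi^k_t(x_t)\alpha^1_t].\tag{11}
$$

Consequently,

$$
dY^j_t=\Big(\langle f^j_t,m_t\rangle+\mathbb E^1[\partial_xu^j_t(x_t)\alpha^1_t]\Big)dt+2^{-j}\sum_{k\in\Lambda_j}\langle\phi^k_t,m_t\rangle\,d\pi^k_t.\tag{12}
$$

The next lemma shows that, when $\beta$ is small, $|Y^j|$ grows to order $\gamma_j$ before time $r_j$ and then hardly moves.

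**Lemma 3.1.** *Let $j_0$ be large and $\kappa=j_0^{-1/4}$. There are random variables $V_j\ge B_j$ with $\sum_j\mathbb EV_j\le2\,\mathbb EB$ such that*

$$
\min_{[t_{j+1},r_j]}|Y^j_t|\ge|Y^j_{t_{j+1}}|-\tfrac12B_j,\qquad |Y^j_{r_j}|\ge\tfrac1{25}\gamma_j-\tfrac12B_j,\tag{13}
$$

$$
\max_{[r_j,t_j]}|Y^j_t-Y^j_{r_j}|\le C\kappa(\gamma_j+V_j).\tag{14}
$$

*Proof.* **Step 1.** On $[t_{j+1},r_j]$ we can write $u^j_t=\sum_{i>j}c_i(t)\cos k_ix$, where

$$
|c_{j+1}|\ge2^{-j-1},\qquad \sum_{i>j}|c_i|k_i\le C2^{-j}j^5 .
$$

Expand $|\partial_xu^j_t|^2$ in Fourier modes. Every nonconstant term has frequency at least $j$, so (10) gives

$$
\langle|\partial_xu^j_t|^2,m_t\rangle\ge\Big(\frac18-\frac Cj\Big)4^{-j}j^{10}.\tag{15}
$$

On this interval $Y^j$ is absolutely continuous. By (12), Young's inequality and (7), for almost every $t$,

$$
\frac d{dt}|Y^j_t|\ge\tfrac12\langle|\partial_xu^j_t|^2,m_t\rangle-\tfrac12\mathbb E^1|\beta_t|^2-\|f^j_t\|_\infty\ge\tfrac1{20}4^{-j}j^{10}-\tfrac12\mathbb E^1|\beta_t|^2 .
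$$

The interval has length at least $\frac45j^{-12}$. This proves (13).

**Step 2.** By (7) and the Cauchy–Schwarz inequality,

$$
\int_{r_j}^{t_j}\mathbb E^1|\alpha_t|\,dt\le C2^{-j}j^{-9}+j^{-7}\sqrt{B_j}.
$$

Apply (11) between $r_j$ and $t\in[r_j,t_j]$ to each mode in (5). This gives

$$
\Big|Y^j_t-Y^j_{r_j}-2^{-j}\sum_{k\in\Lambda_j}\pi^k_t\langle\phi^k_{r_j},m_{r_j}\rangle\Big|
\le Cj^{-2}\gamma_j+Cj^{-1}\sqrt{\gamma_jB_j}.\tag{16}
$$

**Step 3.** Let $k\in\Lambda_j$. Duhamel's formula gives

$$
\langle\cos k\cdot,m_{r_j}\rangle=e^{-k^2(r_j-\bar t)}\langle\cos k\cdot,m_{\bar t}\rangle-k\int_{\bar t}^{r_j}e^{-k^2(r_j-t)}\,\mathbb E^1[\sin(kx_t)\alpha^1_t]\,dt.
$$

The first term is at most $e^{-\varepsilon j^{10}/4}$ in modulus.

If $t\in I_n$ and $t\le r_j$, all frequencies of $u^n_t$ lie in $\bigcup_{i>j}\Lambda_i$. They differ from $k$ by at least $j$. By (10),

$$
\big|\mathbb E^1[\sin(kx_t)(\alpha^1_t-\beta^1_t)]\big|\le Cj^{-1}2^{-n}n^5 .
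$$

So $\alpha-\beta$ contributes at most $Cj^4\sum_{n\ge j}2^{-n}n^{-7}\le C2^{-j}j^{-3}$. It follows that

$$
|\langle\cos k\cdot,m_{r_j}\rangle+b_k|\le C2^{-j}j^{-3},\qquad b_k:=k\int_{\bar t}^{r_j}e^{-k^2(r_j-t)}\,\mathbb E^1[\sin(kx_t)\beta^1_t]\,dt.\tag{17}
$$

By (10), the signed measure $\mathbb E^1[\beta^1_t;x_t\in dx]$ on the circle has a density whose squared $L^2$ norm is at most $C\,\mathbb E^1|\beta_t|^2$. The Cauchy–Schwarz and Bessel inequalities then yield

$$
\sum_j\sum_{k\in\Lambda_j}b_k^2\le\tfrac12\int_{\bar t}^T\sum_{k\ge1}\big|\mathbb E^1[\sin(kx_t)\beta^1_t]\big|^2dt\le CB.\tag{18}
$$

**Step 4.** For $k\in\Lambda_j$, the variable $b_k$ is $\mathcal F^0_{r_j}$-measurable. Hence

$$
M^j_t=2^{-j}\sum_{k\in\Lambda_j}\pi^k_t\,\psi(k^2(r_j-t_*))\,b_k
$$

is a martingale on $[r_j,t_j]$. Its terminal value involves only $k=k_j$, which is independent of $\mathcal F^0_{r_j}$ and uniform on $j^3$ values. Put $Q_j=\gamma_j^{-1}\max_t|M^j_t|^2$. By Doob's inequality and (18),

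$$
\mathbb EQ_j\le\frac Cj\sum_{k\in\Lambda_j}\mathbb Eb_k^2,\qquad \sum_j\mathbb EQ_j\le\frac C{j_0}\mathbb EB.
$$

Set $V_j=B_j+\kappa^{-2}Q_j$. Then $\sum_j\mathbb EV_j\le2\,\mathbb EB$ for large $j_0$, and $|M^j_t|\le\kappa\sqrt{\gamma_jV_j}$. Together with (16) and (17), this proves (14). ∎

Call stage $j$ *good* on the event $\{V_j\le\gamma_j/500\}$. For large $j_0$, Lemma 3.1 gives

$$
s^j_tY^j_t\ge\gamma_j/50\ \text{ on }[r_j,t_j]\qquad\text{if stage $j$ is good.}\tag{19}
$$

If stage $j+1$ is good as well, then (6) and (19) give $|Y^j_{t_{j+1}}|\ge\gamma_{j+1}/50\ge\gamma_j/250$. By (13),

$$
s^j_tY^j_t\ge\delta(t)\ \text{ on }I_j\qquad\text{if stages $j$ and $j+1$ are good.}\tag{20}
$$

**Proposition 3.2.** *For large $j_0$ and every control with $|\alpha|\le1$,*

$$
\tfrac14\mathbb EB\le J(\alpha)\le3\,\mathbb EB.
$$

*Proof.* On $I_j$ we have

$$
\tfrac12|\alpha_t|^2+\tfrac12|\partial_xu^j_t(x_t)|^2=\tfrac12|\beta_t|^2+s^j_t\,\partial_xu^j_t(x_t)\alpha^1_t .
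$$

Use (12), with the chain rule for $|Y^j|$ before $r_j$ and the constant sign after $r_j$. The martingale term has mean zero, so

$$
\mathbb E\int_{I_j}\Big(\tfrac12|\alpha_t|^2+F_t(m_t)\Big)dt=\mathbb E\Big[\tfrac12B_j+|Y^j_{t_j}|-|Y^j_{t_{j+1}}|-2E_j+D_j\Big],
$$

where

$$
E_j=(s^j_{t_j}Y^j_{t_j})^-,\qquad D_j=\int_{I_j}\Big(\Theta\big(Y^j_t/\delta(t)\big)-s^j_t\Big)\langle f^j_t,m_t\rangle\,dt.
$$

By (6) and (7), the absolute values telescope. Writing $Y_T=Y^{j_0}_T$, we obtain

$$
J(\alpha)=\mathbb E\Big[\tfrac12B+\sum_j(D_j-2E_j)+|Y_T|-\Gamma(Y_T)\Big].\tag{21}
$$

If stage $j$ is good, then $E_j=0$ by (19). Otherwise $\gamma_j\le500V_j$, and (14) gives $E_j\le C\kappa V_j$.

If stages $j$ and $j+1$ are good, then $D_j=0$ by (20). Otherwise (7) gives $|D_j|\le\kappa\gamma_{j+1}\le C\kappa(V_j+V_{j+1})$.

Hence $\sum_j\mathbb E|D_j-2E_j|\le C\kappa\,\mathbb EB\le\frac14\mathbb EB$ for large $j_0$.

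Finally, $|Y_T|-\Gamma(Y_T)$ lies in $[0,2\delta(T)]$ and vanishes when stage $j_0$ is good. It therefore lies in $[0,V_{j_0}]$. Insert these bounds in (21). ∎

### 3.3 Proof of Theorem 2.2

**Step 1.** (The infimum is zero.) Proposition 3.2 gives $J\ge0$. For $n\ge j_0$, use the control $0$ up to time $t_{n+1}$. On the successive stages $j=n,n-1,\dots,j_0$, use the feedback

$$
\alpha_t=\operatorname{sgn}(Y^j_{t_{j+1}})\,\partial_xu^j_t(x_t)\,e_1 .
$$

On each stage this gives an SDE with adapted Lipschitz coefficients, and $|\alpha|\le1$ by (7).

By (12), (15) and (7), the process $\operatorname{sgn}(Y^j_{t_{j+1}})Y^j_t$ is strictly increasing on $[t_{j+1},r_j]$. So $s^j$ is constant on $I_j$, and $\beta=0$ after $t_{n+1}$. Hence $B\le C\sum_{j>n}\gamma_j$, and the cost tends to zero as $n\to\infty$.

**Step 2.** (Property (N).) Suppose that the terminal laws of a minimizing sequence converge in probability in $\mathcal W_1$. Then $Y_T$ converges in probability to an $\mathcal F^0_T$-measurable variable $Y$.

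By Proposition 3.2, $\mathbb EB\to0$ along the sequence. Fix $j>j_0$. With probability tending to one, the stages $j_0,\dots,j$ are all good. On this event, (6), (19) and (20) give $|Y_T|\ge\gamma_{j_0}/50$ and

$$
\operatorname{sgn}Y_T=\eta_{j_0+1}\cdots\eta_j\,\operatorname{sgn}Y^j_{r_j}.\tag{22}
$$

In particular $Y\ne0$ almost surely, and $\operatorname{sgn}Y_T\to\operatorname{sgn}Y$ in $L^1$.

The sign $\eta_j$ is centered and independent of $\mathcal H_j\vee\mathcal F^0_{r_j}$. The other factors on the right of (22) are measurable for this $\sigma$-algebra. Passing to the limit, we obtain $\mathbb E[\operatorname{sgn}Y|\mathcal H_j]=0$ for every $j>j_0$. Lemma 2.1 now gives $\operatorname{sgn}Y=0$, which is impossible. ∎

**Remark.** For compact $A$, problem (3) satisfies ($\mathcal A$1)–($\mathcal A$3) and ($\mathcal B$1) of [7]. It also satisfies ($\mathcal B$2) when $\sigma^0=I$. Bochner measurability holds because the mean field costs take values in the separable space $C(\mathcal P(\mathbb R/2\pi\mathbb Z))$.

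## 4 Non-attainment with Deterministic Coefficients

The signs $\eta_j$ above are discontinuous functions of the noise. We now replace them by phases, which the population records in the coordinate $Z$. The notation of Section 3 is reset. Constants $C$ depend only on $T$, except in the smoothness bounds for the data.

### 4.1 Construction of the Coefficients

Choose $\chi_1$ supported in $[0,T/3]$ with $\int\chi_1^2=2$. Choose $\chi_2$ with values in $[0,1]$, equal to $0$ on $[0,T/3]$ and to $1$ on $[T/2,T]$. For $j\ge j_0$, set

$$
t_j=T-\sum_{j_0\le n<j}n^{-2},\qquad r_j=t_j-j^{-4},\qquad \gamma_j=\sum_{n\ge j}2^{-n-1}n^{-2},
$$

$$
\Lambda_j=\{j^6+nj:1\le n\le j^4\},\qquad a_j=2^{-j/2}j^{-2}.
$$

Take $j_0$ so large that $t_*=\lim t_j\ge T/2$ and $\sum_j j^4a_j\le1$. Note that

$$
|\Lambda_j|a_j^2=2^{-j},\qquad 2^{-j-1}j^{-2}\le\gamma_j\le2^{-j}j^{-2}.
$$

Each $k\in\Lambda_j$ exceeds every smaller element of $\bigcup_n\Lambda_n$ by at least $j$.

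By rescaling a fixed bump function, choose:

* smooth $2\pi$-periodic functions $\varphi_j$ with disjoint supports and $\frac1{2\pi}\int_0^{2\pi}\varphi_j^2=1$;
* smooth functions $\lambda_j$ supported in $[r_j,t_j]$ with $\int\lambda_j^2=25j^4$.

We take the support of $\varphi_j$ to have length $j^{-2}$ in each period. Then every derivative of $\varphi_j$ and $\lambda_j$ grows at most polynomially in $j$. Define

$$
\varsigma(t,l)=\sum_je^{-\sqrt j}\lambda_j(t)\varphi_j(l),\qquad \zeta_j(\mu)=e^{\sqrt j}\int z\,\varphi_j(l)\,d\mu,
$$

$$
\Pi_j(\mu)=\exp\Big(\mathrm i\sum_{j_0\le n<j}\zeta_n(\mu)\Big),\qquad c_k(\mu)=a_j\,\Pi_j(\mu)\,e^{\mathrm ik\zeta_j(\mu)}\quad(k\in\Lambda_j).
$$

With $\delta=\gamma_{j_0}/2$, the terminal cost is

$$
G(\mu)=-\sqrt{\delta^2+|S(\mu)|^2},\qquad S(\mu)=\sum_kc_k(\mu)\int y\,e^{\mathrm ikl}\,d\mu .\tag{23}
$$

The factors $e^{-\sqrt j}$ give $\varsigma\in C_b^\infty$. Each functional or space derivative of the $j$-th block of $S$ produces a factor of at most $e^{\sqrt j}$ times a power of $j$. The weight $2^{-j/2}$ absorbs any fixed number of such factors. So the series can be differentiated term by term, which proves part 1 of Theorem 2.4.

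Fix an initial state. The control has no effect before $T/3$. Therefore, for $t\ge T/3$,

$$
L_t=L:=L_0+\sqrt{1+|Y_0|^2}\int_0^T\chi_1\,dW .
$$

Conditioning on the initial state shows that, for integers $k\ne0$,

$$
|w_k|\le e^{-k^2},\qquad |\theta_k|\le e^{-k^2},\qquad\text{where } w_k=\mathbb Ee^{\mathrm ikL},\quad\theta_k=\mathbb E[Y_0e^{\mathrm ikL}].\tag{24}
$$

These bounds are uniform in the initial law. Since $2\sum_{k\ge1}e^{-k^2}<\frac45$, the density of $L$ modulo $2\pi$ with respect to the uniform law is at least $\frac15$.

From now on $\zeta_j$, $\Pi_j$ and $c_k$ denote the values at $\rho_T$. The $\varphi_j$ have disjoint supports, so

$$
\zeta_j=e^{\sqrt j}\,\mathbb E[Z_0\varphi_j(L)]+d_j\int_{r_j}^{t_j}\lambda_j\,dW^0,\qquad d_j=\mathbb E\varphi_j(L)^2\ge\tfrac15 .\tag{25}
$$

Thus the $\zeta_j$ do not depend on the control. They are independent Gaussian variables with variances at least $j^4$.

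### 4.2 The Dual Problem

Let $\mathcal D$ be the set of complex $\mathcal F^0_T$-measurable variables $s$ with $|s|\le1$. For $s\in\mathcal D$, put $p^k_t=\mathbb E_t[\bar sc_k]$ and

$$
\Phi(s)=\delta\,\mathbb E\sqrt{1-|s|^2}+\operatorname{Re}\sum_k\theta_k\mathbb E[\bar sc_k]+\frac12\int_0^T\chi_2^2\sum_{k,k'}w_{k-k'}\,\mathbb E\big[p^k_t\overline{p^{k'}_t}\big]dt.\tag{26}
$$

This functional is bounded, and it is continuous for convergence in probability.

**Lemma 4.1.** *We have $\inf J=-\sup_{\mathcal D}\Phi$. If (N) fails, then $\Phi$ has a maximizer in $\mathcal D$.*

*Proof.* Consider

$$
K(\alpha,s)=\mathbb E\Big[\operatorname{Re}\big(\bar sS(\rho_T)\big)+\delta\sqrt{1-|s|^2}-\frac12\int_0^T|\alpha_t|^2dt\Big].
$$

Its maximum over $s$ is $-J(\alpha)$. It is attained at $s^\alpha=S(\rho_T)/\sqrt{\delta^2+|S(\rho_T)|^2}$.

For fixed $s$, the part of $K$ that depends on the control is

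$$
\mathbb E\int_0^T\Big(\chi_2\operatorname{Re}(P_t\alpha_t)-\tfrac12|\alpha_t|^2\Big)dt,\qquad P_t=\sum_kp^k_te^{\mathrm ikL}.
$$

It is maximized by $\alpha_t=\chi_2\bar P_t$, which is admissible because $|P_t|\le1$. This gives $\max_\alpha K(\alpha,s)=\Phi(s)$ and proves the first assertion.

Moreover $\Phi(s^\alpha)\ge-J(\alpha)$. If the terminal laws of a minimizing sequence converge in probability, then so do the variables $s^{\alpha^n}$. Their limit maximizes $\Phi$. ∎

For $t>t_*$, define

$$
q_t(s)=\mathbb E\big|\mathbb E_t[\bar s\,\Pi_j]\big|^2,\qquad\text{where $j$ is any index with }t_j\le t.
$$

The choice of $j$ does not matter, since the ratio of two such $\Pi_j$ has modulus one and is $\mathcal F^0_t$-measurable. The function $t\mapsto q_t(s)$ is nondecreasing, and $q_T(s)=\mathbb E|s|^2$.

**Lemma 4.2.** *For every $s\in\mathcal D$, $q_{t_j}(s)\to0$ as $j\to\infty$.*

*Proof.* Let $s'=\mathbb E[s|\mathcal H_{j-1}]$. The variable $\bar s'\,\Pi_{j-1}$ is $\mathcal H_{j-1}$-measurable, and $\zeta_{j-1}$ is independent of $\mathcal H_{j-1}\vee\mathcal F^0_{t_j}$. Hence

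$$
q_{t_j}(s)^{1/2}\le\|s-s'\|_{L^2}+|\mathbb Ee^{\mathrm i\zeta_{j-1}}|.
$$

Both terms tend to zero, by Lemma 2.1 and (25). ∎

We next isolate the part of $\Phi$ that is governed by $q$. For $t\ge t_j$, we have $\sum_{k\in\Lambda_j}\mathbb E|p^k_t|^2=2^{-j}q_t(s)$. Let $h=2^{-j-1}$ on $[t_{j+1},t_j)$, so that $\int_{t_*}^{t_j}h=\gamma_j$. Then

$$
\Phi(s)=\delta\,\mathbb E\sqrt{1-|s|^2}+\int_{t_*}^Th(t)q_t(s)\,dt+\sum_{j\ge j_0}R_j(s),\tag{27}
$$

where

$$
\begin{aligned}
R_j(s)={}&\operatorname{Re}\sum_{k\in\Lambda_j}\theta_k\mathbb E[\bar sc_k]+\frac12\int_0^{t_j}\chi_2^2\sum_{k\in\Lambda_j}\mathbb E|p^k_t|^2dt\\
&+\frac12\int_0^T\chi_2^2\sum_{k\ne k',\ k\vee k'\in\Lambda_j}w_{k-k'}\,\mathbb E\big[p^k_t\overline{p^{k'}_t}\big]dt .
\end{aligned}
$$

**Lemma 4.3.** *We have $\sup_{\mathcal D}|R_j|\le Cj^{-2}\gamma_j$.*

*Proof.* By (24) and the separation of the frequencies, the first and third terms are at most $Cj^4e^{-j^2}$ in modulus. In the second term, the interval $[r_j,t_j]$ contributes at most $2^{-j}j^{-4}$.

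Let $t\le r_j$. Then $\zeta_j$ is independent of $\mathcal F^0_t$, and its density modulo $2\pi$ with respect to the uniform law is at most $2$. For all complex numbers $v_k$,

$$
\Big|\sum_{k\in\Lambda_j}v_kp^k_t\Big|\le a_j\,\mathbb E\Big|\sum_{k\in\Lambda_j}v_ke^{\mathrm ik\zeta_j}\Big|\le a_j\Big(2\sum_{k\in\Lambda_j}|v_k|^2\Big)^{1/2}.
$$

Therefore $\sum_{k\in\Lambda_j}|p^k_t|^2\le2a_j^2=2^{1-j}j^{-4}$, and the lemma follows. ∎

### 4.3 A Rearrangement of the Common Noise

Define the truncated functionals

$$
\Phi_j(s)=\delta\,\mathbb E\sqrt{1-|s|^2}+\int_{t_*}^Th(t)\,q_{t\vee t_j}(s)\,dt+\sum_{j_0\le n<j}R_n(s),\qquad N_j=\sup_{\mathcal D}\Phi_j .
$$

They count the reward as if $q$ did not decrease before time $t_j$. The next result shows that this reward can almost be realized for one more stage.

**Proposition 4.4.** *For all $j\ge j_0$, $N_{j+1}\ge N_j-Cj^{-2}\gamma_j$.*

*Proof.* **Step 1.** (Freezing the past.) Write $\omega^0=(\omega',\omega'')$. Here $\omega'$ consists of $U$ and the path up to $t_j$, and $\omega''$ consists of the later increments. The variables $\Pi_j$, and $c_k$ for $k\in\bigcup_{n<j}\Lambda_n$, depend only on $\omega''$.

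Given $s\in\mathcal D$, replace it by $s(\omega',\cdot)$ in $\Phi_j$ and average over $\omega'$. The first term of $\Phi_j$ and the linear terms are unchanged. So are all terms that involve conditional expectations at times $t\ge t_j$. The remaining terms add up to

$$
\frac12\int_0^{t_j}\chi_2^2\,\mathbb E\Big|\sum_{n<j}\sum_{k\in\Lambda_n}p^k_te^{\mathrm ikL}\Big|^2dt .
$$

In this expression the operation replaces $p^k_t$ by $p^k_{t_j}$. By Jensen's inequality, this does not decrease it.

Hence $N_j$ is the supremum of $\Phi_j$ over those $s$ that depend only on the increments after $t_j$. Fix such an $s$.

**Step 2.** (The case $j=j_0$.) Here $s$ is constant. Put $\tilde s=se^{\mathrm i\zeta_{j_0}}$. Then $q_t(\tilde s)=|s|^2$ for $t\ge t_{j_0+1}$. Thus $\Phi_{j_0+1}(\tilde s)=\Phi_{j_0}(s)+R_{j_0}(\tilde s)$, and Lemma 4.3 gives the claim.

**Step 3.** (Reflection.) Let $j>j_0$. Define

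$$
M_t=d_{j-1}\int_{r_{j-1}}^t\lambda_{j-1}\,dW^0,\qquad \tau=\inf\{t\ge r_{j-1}:2M_t+\zeta_j\in2\pi\mathbb Z\}\wedge t_{j-1}.
$$

This is a stopping time, because $\zeta_j$ is known at time $t_j\le r_{j-1}$. Let $\tilde W^0$ be obtained from $W^0$ by reversing the sign of its increments on $[r_{j-1},\tau]$. It is an $(\mathcal F^0_t)$-Brownian motion.

For a functional $\xi$ of $(U,W^0)$, write $\tilde\xi$ for the same functional of $(U,\tilde W^0)$. This operation preserves laws. For bounded $\xi$ it also satisfies

$$
\mathbb E_t\tilde\xi=\widetilde{\mathbb E_t\xi}.\tag{28}
$$

We have $\tilde\zeta_n=\zeta_n$ for $n\ne j-1$, and $\tilde\zeta_{j-1}=\zeta_{j-1}-2M_\tau$. If the target set in the definition of $\tau$ is reached by time $t_{j-1}$, then $\tilde\Pi_j=\Pi_{j+1}$. If it is not reached, then $|M_{t_{j-1}}|<\pi$. The variance of $M_{t_{j-1}}$ is at least $(j-1)^4$, so

$$
\mathbb P(\tilde\Pi_j\ne\Pi_{j+1})\le Cj^{-2}.\tag{29}
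$$

**Step 4.** (Comparison.) The variables $|\tilde s|$ and $|s|$ have the same law. By (28),

$$
R_n(\tilde s)=R_n(s)\quad(n\le j-2),\qquad q_t(\tilde s)=q_t(s)\quad(t\ge t_{j-1}).
$$

For $t_{j+1}\le t<t_{j-1}$, (28) and (29) give

$$
q_t(\tilde s)=\mathbb E\big|\mathbb E_t[\overline{\tilde s}\,\Pi_{j+1}]\big|^2\ge\mathbb E\big|\mathbb E_t[\bar s\,\Pi_j]\big|^2-Cj^{-2}=q_{t\vee t_j}(s)-Cj^{-2}.
$$

The last equality holds because $\bar s\,\Pi_j$ is independent of $\mathcal F^0_{t_j}$. Altogether,

$$
\Phi_{j+1}(\tilde s)\ge\Phi_j(s)-Cj^{-2}\gamma_{j-1}-2\sup|R_{j-1}|-\sup|R_j|.
$$

Apply Lemma 4.3 and $\gamma_{j-1}\le C\gamma_j$, and take the supremum over $s$. ∎

### 4.4 Proof of Theorem 2.4

By Lemma 4.1, it suffices to show that $\Phi$ has no maximizer.

**Step 1.** From (27),

$$
\Phi(s)=\Phi_j(s)-\int_{t_*}^{t_j}h(t)\big(q_{t_j}(s)-q_t(s)\big)dt+\sum_{n\ge j}R_n(s).\tag{30}
$$

Thus $\Phi_j\to\Phi$ uniformly, and $N_j\to\sup\Phi$. Summing the inequalities of Proposition 4.4 gives

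$$
\sup\Phi\ge N_j-Cj^{-2}\gamma_j\qquad(j\ge j_0).\tag{31}
$$

**Step 2.** Suppose that $s$ maximizes $\Phi$. By (30), Lemma 4.3 and the monotonicity of $q$,

$$
\sup\Phi=\Phi(s)\le N_j-\gamma_{j+1}\big(q_{t_j}(s)-q_{t_{j+1}}(s)\big)+Cj^{-2}\gamma_j .
$$

Comparison with (31) gives $q_{t_j}(s)-q_{t_{j+1}}(s)\le Cj^{-2}$. Sum over $j\ge j_0$ and use Lemma 4.2 to obtain

$$
\mathbb E|s|^2\le C/j_0 .
$$

**Step 3.** We have $\Phi_{j_0}(s)=\delta\,\mathbb E\sqrt{1-|s|^2}+\gamma_{j_0}\mathbb E|s|^2$. Step 2 and (30) therefore give

$$
\sup\Phi\le\gamma_{j_0}\Big(\frac12+\frac C{j_0}\Big).
$$

On the other hand, $N_{j_0}\ge\Phi_{j_0}(1)=\gamma_{j_0}$. So (31) gives $\sup\Phi\ge\gamma_{j_0}(1-Cj_0^{-2})$.

These bounds are incompatible for large $j_0$. The constants depend only on $T$, so one choice of $j_0$ works for every initial state. ∎

## A Appendix

### A.1 Estimates for the Conditional Laws

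**Lemma A.1.** *Let $dx_t=a_t\,dt+\sqrt2\,dW_t$ on $[t_\circ,T]$, with $a$ progressive and $|a|\le1$. Let $m_t$ be the law of $x_t$ modulo $2\pi$. Then (10) holds for $t\ge t_\circ+\varepsilon/2$, with $C$ depending only on $T$ and $\varepsilon$.*

In Section 3 this lemma is applied on $\Omega^1$, for almost every $\omega^0$.

*Proof.* Duhamel's formula gives

$$
|\langle e^{\mathrm il\cdot},m_t\rangle|\le e^{-l^2(t-t_\circ)}+|l|\int_{t_\circ}^te^{-l^2(t-r)}dr\le C/|l| .
$$

Let $p_t$ be the periodic heat kernel for $\partial_x^2$. It satisfies $p_t\le\sqrt2\,p_{2t}$ and $|p_t'|\le Ct^{-1/2}p_{2t}$. Duhamel's formula therefore gives the inequality of measures

$$
m_t\le\sqrt2\,p_{2(t-t_\circ)}*m_{t_\circ}+C\int_{t_\circ}^t(t-r)^{-1/2}\,p_{2(t-r)}*m_r\,dr .
$$

Iterate it, using the semigroup property. The $n$-fold time integrals are bounded by $C^n/\sqrt{n!}$. So the series converges and the mass of the remainder tends to zero. Hence $m_t\le C\,p_{2(t-t_\circ)}*m_{t_\circ}$, which proves the density bound. ∎

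### A.2 Compactness of Sets of Conditional Laws

Appendix A.3 of [7] asserts that a set $\mathcal P^T_L(0,\rho_0)$ is compact for convergence in probability. For $L$ large, this set contains the terminal conditional laws of the dynamics in (3), started from $\rho_0$, under all controls with $|\alpha|\le1$.

The assertion does not hold as stated. Let $\epsilon_n$ be independent fair signs, measurable with respect to $\mathcal F^0_{T/2}$, and take $\alpha^n=\epsilon_n1_{[T/2,T]}e_1$. For $n\ne n'$, the barycenters of the terminal laws are at distance $T$ with probability $\frac12$. The same signs contradict the criterion quoted there, that uniform integrability and tightness imply relative compactness in $L^p$.

One might try to replace this set by a smaller compact set that still contains nearly optimal laws. Theorem 2.2 rules this out under the assumptions of [7]. For problem (3), every initial law, and every set $\mathcal C$ of random measures that is compact in probability,

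$$
\inf\{J(\alpha):\rho_T\in\mathcal C\}>\inf J .
$$

This concerns the compactness argument in [7]. It is not a counterexample to uniqueness of viscosity solutions.
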